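# The noise in private sums of Gaussian vectors: a proof by comparing two densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Poulsen bounded the noise added by a differentially private mechanism that rescales, clips and sums Gaussian vectors. I give a short, self-contained proof of his theorem, with the same constants and under a weaker hypothesis. Beyond the claimed clipping radius, a slightly wider Gaussian has at least $n$ times the density of the data. Since the wider Gaussian has total mass 1, the data have mass at most $1/n$ there. The only estimate needed is $\ln(1-a)\ge -a-a^2$ for $0\le a\le 1/2$. I end by comparing this proof with the shortest earlier one I know.

## 1 Introduction

A sum of sensitive vectors can be published privately by limiting the contribution of each vector and then adding noise. The larger the permitted contribution, the more noise is needed. It is therefore useful to know how low the limit can be set while leaving nearly all of the data untouched.

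Poulsen [9] studied this question for normally distributed data whose coordinates have different variances. His main result, Theorem 4 of [9], bounds the expected squared noise when each of the $n$ vectors is clipped with probability $1/n$. His proof estimates every central moment of a squared Gaussian, verifies Bernstein's moment condition, and then cites Bernstein's inequality.

The aim of this note is to prove that theorem directly from the formula for the normal density. Bounding a probability by comparing two densities is an established technique, credited in section 4.2. My contribution is to carry it out for this theorem, in a normalization that reduces the tail estimate to one line.

## 2 Definitions & Preliminaries

**The dataset** is $X\in\mathbb R^{n\times d}$, with rows $x_1,\dots,x_n$. The coordinates of a row are independent, and $x_{i,j}\sim\mathcal N(\mu_j,\sigma_j^2)$ with $\sigma_j>0$. Sums and products over $j$ run from 1 to $d$, the symbol $\odot$ is the coordinatewise product, and $\|\cdot\|$ is the Euclidean norm. I write

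$$S=\sum_j\sigma_j,\qquad V=\sum_j\sigma_j^2,\qquad \sigma_*=\max_j\sigma_j .$$

**The privacy parameters** enter through the number $\sigma_{opt}$. This is the least standard deviation of Gaussian noise that makes a query of $l_2$-sensitivity 1 satisfy $(\varepsilon,\delta)$-differential privacy [2]. Its value plays no role in the proof.

**The error measure** is $\mathbb E[\|\boldsymbol\eta\|^2]$, where $\boldsymbol\eta$ is the added noise.

I will use one familiar inequality.

**Lemma 2.1.** *If $0\le a\le \frac12$, then $\ln(1-a)\ge -a-a^2$.*

**Proof**

The function $\ln(1-a)+a+a^2$ vanishes at 0, and its derivative $a(1-2a)/(1-a)$ is nonnegative on $[0,\frac12]$. ■

## 3 Algorithm

The mechanism is Algorithm 3 of [9] with clipping probability $1/n$. It adapts the Elliptical Gaussian Mechanism of Pagh and Lebeda [8] to unbounded data.

**Algorithm 1** Rescale, clip and add noise

**Input:** the dataset $X$, the standard deviations $\sigma_j$, a center $\hat{\boldsymbol\mu}$, positive scalings $\boldsymbol b=(b_1,\dots,b_d)$, and $\sigma_{opt}$.

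1. Let $C\ge0$ be minimal such that $\Pr\big[\sum_j b_j^2\sigma_j^2Z_j^2>C^2\big]\le 1/n$, where $Z\sim\mathcal N(\mathbf 0,I_d)$.
2. Form the vectors $\tilde x_i=(x_i-\hat{\boldsymbol\mu})\odot\boldsymbol b$, and shorten those longer than $C$ to length $C$. Let $T$ be the sum of the resulting vectors.
3. Draw independent $\eta_j\sim\mathcal N\big(0,(2C\sigma_{opt}/b_j)^2\big)$.
4. Return $n\hat{\boldsymbol\mu}+T\odot\boldsymbol b^{-1}+\boldsymbol\eta$.

The pseudocode in [9] adds $\hat{\boldsymbol\mu}$ back once, whereas step 4 adds it back for each row. This has no effect on the noise.

When $\hat{\boldsymbol\mu}=\boldsymbol\mu$, the probability in step 1 is the probability that a given row is clipped. Adding the variances in step 3 gives

$$\mathbb E\big[\|\boldsymbol\eta\|^2\big]=4\sigma_{opt}^2\,C^2\sum_j b_j^{-2}.\tag{1}$$

## 4 Gaussian Data

### 4.1 Noise scaling

The scaling used in [9] is

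$$b_j=\frac1{\sqrt{\sigma_jS}}.\tag{2}$$

The same power of $\sigma_j$ is used for $l_2$ error in the PLAN estimator [1]. The main theorem needs only the formula (2), but the reason for this choice is also quick to give. Poulsen derives it by minimizing (1) with $C$ held fixed, using Lagrange multipliers and an induction over the minors of a bordered Hessian. The standard Cauchy–Schwarz argument for allocation problems is enough.

**Lemma 4.1.** *Among positive vectors $\boldsymbol b$ with $\sum_j b_j^2\sigma_j^2=1$, the sum $\sum_j b_j^{-2}$ is minimized exactly by (2).*

**Proof**

By Cauchy–Schwarz, $S^2=\big(\sum_j b_j\sigma_j\cdot b_j^{-1}\big)^2\le\sum_j b_j^{-2}$. Equality holds exactly when $b_j^2\sigma_j$ is the same for all $j$, and the constraint makes this common value $1/S$. ■

### 4.2 Expectation of noise

It remains to bound $C$. Tails of weighted sums of squared Gaussians are usually estimated through their moment generating function, as in Laurent and Massart [6, Lemma 1] and Wainwright [11, Chapter 2]. Skórski's recent sharp inequality for sub-Gaussian quadratic forms [10] also takes that route.

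I compare two densities instead. Chen [4, 5] develops this technique as the *likelihood ratio method*, and Mulzer [7, Section 3.4] presents a version for coin flips. Comparison with a wider Gaussian also underlies Banaszczyk's tail bound on lattices [3]. No result from these works is assumed below.

The following statement contains Theorem 4 of [9], which has the same conclusion under the stronger hypothesis $\ln n\le V/(18\sigma_*^2)$.

**Theorem 1.** *Let $\hat{\boldsymbol\mu}=\boldsymbol\mu$, let $\boldsymbol b$ be given by (2), and suppose that $\ln n\le V/(8\sigma_*^2)$. Then the noise in Algorithm 1 satisfies*

$$\mathbb E\big[\|\boldsymbol\eta\|^2\big]\le 4\sigma_{opt}^2\,S\left(\sqrt{8V\ln n}+S\right).$$

**Proof**

By (1) and (2), the left side equals $4\sigma_{opt}^2S^2C^2$, so the claim is that $SC^2\le S+\sqrt{8V\ln n}$. Since $b_j^2\sigma_j^2=\sigma_j/S$ and $C$ is minimal, it suffices to show that $\Pr[Z\in A]\le 1/n$, where

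$$A=\Big\{z\in\mathbb R^d:\ \sum_j\sigma_j(z_j^2-1)\ge\sqrt{8V\ln n}\Big\}.$$

Put $a_j=\sigma_j\sqrt{2\ln(n)/V}$. The hypothesis gives $a_j\le\frac12$, and by construction

$$\sum_j a_j^2=2\ln n,\qquad\qquad \sum_j a_j(z_j^2-1)\ge4\ln n\quad\text{for }z\in A.$$

Let $\varphi$ be the density of $Z$, and let $\psi$ be the centered Gaussian density with coordinate variances $1/(1-a_j)$:

$$\varphi(z)=\prod_j\frac{e^{-z_j^2/2}}{\sqrt{2\pi}},\qquad \psi(z)=\prod_j\sqrt{1-a_j}\;\frac{e^{-(1-a_j)z_j^2/2}}{\sqrt{2\pi}}.$$

For $z\in A$, Lemma 2.1 gives

$$2\ln\frac{\psi(z)}{\varphi(z)}=\sum_j\big(a_jz_j^2+\ln(1-a_j)\big)\ \ge\ \sum_j a_j(z_j^2-1)-\sum_j a_j^2\ \ge\ 2\ln n.\tag{3}$$

Hence $\varphi\le\psi/n$ on $A$, and $\Pr[Z\in A]=\int_A\varphi\le\frac1n\int_A\psi\le\frac1n$. ■

## 5 Discussion

The proof above replaces both Lemma 4.2 of [9] and the derivation of Theorem 4 from it. It needs no chi-square moments, factorial estimates or Bernstein inequality.

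The shortest earlier route I know is not the one in [9] but the textbook Chernoff argument [11, Chapter 2]. Its weighted moment generating function estimate is recorded as a standard fact in Ziemann [12, Lemma 1]. For $Q=\sum_j\sigma_jZ_j^2$, that argument has five steps:

1. Apply Markov's inequality to $e^{\lambda Q}$.
2. Factor the expectation using independence.
3. Evaluate the integral $\mathbb E[e^{uZ_j^2}]=(1-2u)^{-1/2}$ for $u<\frac12$.
4. Apply Lemma 2.1.
5. Choose $\lambda$ and check that it is admissible.

My proof keeps step 4, and the choice of $a_j$ corresponds to step 5. Steps 1–3 are replaced by the fact that $\psi$ has mass 1. Everything before that final integration is pointwise algebra, and no moment or transform of $Q$ is computed.

The two arguments are closely related, since $\psi$ is an exponential tilt of $\varphi$. In particular, the Chernoff argument also permits 8 in place of 18. The gain over it is a shorter derivation with fewer prerequisites, and this gain is smaller than the gain over [9]. I do not claim a new tail inequality.

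Poulsen's theorem can also be deduced by citing [6, Lemma 1]. That citation contains the whole difficulty, and its proof is the Chernoff argument with a finer estimate of the logarithm.

### 5.1 Limitations

Some restriction on $n$ is necessary. For $d=1$ we have $C^2\sim2\ln n$ as $n\to\infty$, which eventually exceeds $1+\sqrt{8\ln n}$.

The same proof does give a bound for the remaining values of $n$. If $\ln n>V/(8\sigma_*^2)$, take $a_j=\sigma_j/(2\sigma_*)$ and replace the threshold in $A$ by $8\sigma_*\ln n$. Then $a_j\le\frac12$ and $\sum_ja_j^2<2\ln n$, while $\sum_ja_j(z_j^2-1)\ge4\ln n$ on $A$. Thus (3) holds unchanged, and for every $n$,

$$\mathbb E\big[\|\boldsymbol\eta\|^2\big]\le4\sigma_{opt}^2\,S\left(S+\max\big\{\sqrt{8V\ln n},\ 8\sigma_*\ln n\big\}\right).$$

As in [9], the mean and variances are assumed known, and the error caused by clipping is not counted. An analysis that includes clipping error and a privately estimated center is given in [1]. Lemma 4.1 also leaves aside the dependence of $C$ on $\boldsymbol b$, but Theorem 1 does not rely on that lemma.

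## 6 Conclusion

Poulsen's noise bound follows from one comparison: beyond the claimed radius, widening the Gaussian multiplies its density by at least $n$. His hypothesis on $n$ has a simple role in this proof. It ensures that no variance needs to be more than doubled, which is the range covered by Lemma 2.1.

## References

[1] Aumüller, M., Lebeda, C. J., Nelson, B., and Pagh, R. PLAN: Variance-aware private mean estimation. arXiv:2306.08745 (2023).

[2] Balle, B., and Wang, Y.-X. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. arXiv:1805.06530 (2018).

[3] Banaszczyk, W. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen 296* (1993), 625–635.

[4] Chen, X. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123 (2013).

[5] Chen, X. Concentration inequalities from likelihood ratio method. arXiv:1409.6276 (2014).

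[6] Laurent, B., and Massart, P. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics 28*, 5 (2000), 1302–1338.

[7] Mulzer, W. Five proofs of Chernoff's bound with applications. arXiv:1801.03365 (2018).

[8] Pagh, R., and Lebeda, C. Private vector aggregation when coordinates have different sensitivity. As cited in [9].

[9] Poulsen, T. S. *Differentially private vector sums for normally distributed data.* Project report, University of Copenhagen, 2023.

[10] Skórski, M. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

[11] Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press, 2019.

[12] Ziemann, I. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881 (2025).
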